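# Finite-Sum Minimization in Fixed Dimension: An Optimal $\sqrt{\ln n}$ Speedup at $\kappa=n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hannah, Liu, O'Connor and Yin showed that SVRG can minimize a sum of $n$ smooth, strongly convex functions $1+\ln(n/\kappa)$ times faster than the usual rate $n\ln(1/\epsilon)$, where $\kappa\le n$ is the condition number. The matching lower bounds require either an oblivious algorithm or a large dimension. We ask how large the speedup can be when the dimension is fixed and the algorithm is arbitrary, and we determine it for every $n$ and $\kappa$ at high accuracy. In each fixed dimension $d\ge2$ its order is $\sqrt{\ln n}+\ln(n/\kappa)$ for $\kappa\le n$, and $\ln\kappa/(\sqrt{\ln n}+\ln(\kappa/n))$ for $\kappa\ge n$. In particular, at $\kappa=n$ the oracle complexity is $\Theta(n\ln(1/\epsilon)/\sqrt{\ln n})$, which beats every oblivious method by an unbounded factor. In dimension one the speedup is $\ln n$ for every $\kappa$. For $d\ge\ln n$ and $\kappa\le n$, SVRG is optimal among all randomized algorithms.

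## 1 Introduction

We study the problem of minimizing
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\tag{1.1}$$
where each $f_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$, let $x^*$ be the minimizer, and put $\Delta(x)=F(x)-F(x^*)$. A **query** $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Let $K_d(\epsilon)$ be the smallest number of queries with which a randomized algorithm can output $\hat x$ satisfying $\mathbb E\Delta(\hat x)\le\epsilon\Delta(0)$ on every instance. The algorithm knows $n,d,\mu,L$, and computation between queries is free.

Variance reduction methods such as SVRG (Johnson and Zhang 2013) use $O((n+\kappa)\ln(1/\epsilon))$ queries, and Katyusha (Allen-Zhu 2017) uses $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$. Lan and Zhou (2018) proved that the latter is optimal under the span assumption with IID sampling. Hannah et al. (2018) observed that SVRG escapes this assumption, and proved that
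$$K_d(\epsilon)=O\Big(n+\frac{n\ln(1/\epsilon)}{1+\ln(n/\kappa)}\Big)\qquad\text{for }\kappa\le n\text{ and all }d.\tag{1.2}$$
In low dimension one can also apply a cutting-plane method to $F$, at cost $O(nd\ln(\kappa/\epsilon))$. Dong et al. (2022) improve on this when each $f_i$ depends on few coordinates. At $\kappa=n$, none of these bounds is better than $n\ln(1/\epsilon)$.

The speedup in (1.2) concerns problems with very many components. Yet the known lower bounds do not show that it is optimal when $n$ grows and $d$ does not. Those of Lan and Zhou (2018), Woodworth and Srebro (2016), and Han, Xie and Zhang (2021) use a dimension that grows with $n$ or $1/\epsilon$. Those of Arjevani and Shamir (2016) and Hannah et al. (2018) hold in dimension two, but only for *oblivious* algorithms, whose linear update rules do not depend on the answers received. Their hard instances are quadratics, which an unrestricted algorithm solves exactly with $n(d+1)$ queries. Arjevani and Shamir suggest that non-oblivious methods may do better when $d\ll n$.

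So how large is the logarithmic speedup in a fixed dimension? Define
$$S(n,\kappa)=\begin{cases}\sqrt{\ln n}+\ln(n/\kappa),&\kappa\le n,\\[1mm] \dfrac{\ln\kappa}{\sqrt{\ln n}+\ln(\kappa/n)},&\kappa\ge n.\end{cases}$$
We prove that there is an absolute constant $C_0$ such that, for $n,\kappa\ge2$ and $\epsilon\le\min\{n^{-C_0},1/\kappa\}$,
$$K_d(\epsilon)=\begin{cases}\Theta\big(n\ln(1/\epsilon)/\ln n\big),&d=1,\\ \Theta_d\big(n\ln(1/\epsilon)/S(n,\kappa)\big),&d\ge2,\\ \Theta\big(n\ln(1/\epsilon)/(1+\ln(n/\kappa))\big),&d\ge\ln n,\ \kappa\le n.\end{cases}\tag{1.3}$$
A subscript $d$ means that the constants may depend on $d$. All other constants are absolute.

The middle line is the main result, and it needs both a new algorithm and a new hard instance. Section 2 states these, along with the last line. Section 3 explains the square root, and Section 4 treats $d=1$. In the parametrization used by Hannah et al., the result is a three-way split.

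**Corollary 1.** *Fix $d\ge2$, $\beta>0$ and $\alpha\ge C_0$. For $\kappa=n^\beta$ and $\epsilon=n^{-\alpha}$, as $n\to\infty$,*
$$K_d(\epsilon)=\begin{cases}\Theta(n),&\beta<1,\\ \Theta(n\sqrt{\ln n}),&\beta=1,\\ \Theta(n\ln n),&\beta>1,\end{cases}$$
*with constants depending on $d,\alpha,\beta$.*

These are statements about oracle complexity. Our algorithm has very large constants and is not proposed for practical use. We do not determine the dependence on $d$ when $1\ll d\ll\ln n$.

## 2 An Optimal Hybrid Method

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $n\ge2$ and $\kappa\ge2$.

This assumption holds throughout. After dividing by $\mu$ we may write
$$F(x)=\tfrac12\|x\|^2+\sum_i h_i(x),$$
where each $h_i$ is convex and $(\kappa/n)$-smooth. Let $D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$, and write $D_i=D_{h_i}$. We denote by $B(y,a)$ the closed Euclidean ball, by $B$ the unit ball, and by $\pi_Z$ the projection onto $Z$. A **pass** queries all components at one point.

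The parameters are
$$s=\max\{\sqrt{\ln n},\ln(\kappa/n)\},\quad Q=e^s,\quad \eta=Q^{-33},\quad \rho=n^{-1/(100d)},\quad m=\Big\lfloor\frac{\ln(1/\rho)}s\Big\rfloor-33 .$$

Like SVRG, the method combines passes with sampling. Take an anchor $y$ and a set $H$ of at most $nQ^{-3}$ indices. Put $w_i=1$ for $i\in H$. For $i\notin H$, independently put $w_i=Q^3$ with probability $Q^{-3}$, and $w_i=0$ otherwise. The **model** is
$$G(x)=F(y)+\langle\nabla F(y),x-y\rangle+\tfrac12\|x-y\|^2+\sum_iw_iD_i(x,y).\tag{2.1}$$
After a pass at $y$, evaluating $G$ and $\nabla G$ takes only $O(nQ^{-3})$ queries, with high probability. Gradient-corrected subproblems of this type are used in DANE (Shamir, Srebro and Zhang 2014). Combining a sample with a small set of important terms goes back to Clarkson (1995).

Appendix A uses the model to build three subroutines, each of which succeeds with high probability.

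- $\mathrm{Estimate}(y)$ returns a number in $[\Delta(y),Q^{17}\Delta(y)]$, using $O(n)$ queries.
- $\mathrm{SafeSet}(y)$, given $\Delta(y)\le1$, returns a polytope $Z$ with $\Delta\le n^{1/4}$ on $Z$ and $\operatorname{dist}(x^*,Z)\le\rho$, using $O(n)$ queries.
- $\mathrm{SlowStep}(y,\delta)$, given $\Delta(y)\le\delta^2$, returns $y'$ with $\Delta(y')\le\delta^2/Q^2$, using $O_d(ns)$ queries.

Our aim is to make the progress of a slow step with only $O_d(1)$ passes on average. The tool is the set of approximate normals of $Z$. For $z\in Z$ and $a>0$, let
$$N(z,a)=\{g\in B:\ \langle g,x-z\rangle\le a\ \text{ for all }x\in Z\}+\eta B.$$
For such a set $N$, define the norm $\|u\|_N=\max_{g\in N}|\langle g,u\rangle|$.

> **Algorithm 1** (one stage, with input $y$).
>
> 1. Rescale $F$ by $F\mapsto a^{-2}F(a\,\cdot)$ so that the value returned by $\mathrm{Estimate}(y)$ becomes $1$. Set $Z\leftarrow\mathrm{SafeSet}(y)$.
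> 2. For $\delta=1,Q^{-1},\dots,Q^{-(m-1)}$, set $z=\pi_Z(y)$ and $N=N(z,3\delta)$, and do the following.
>    - **Probe.** Take an Auerbach basis $u_1,\dots,u_d$ for the norm $\|\cdot\|_N/\delta$. Make passes at $y$ and at the points $z_j^\pm=\pi_Z(z\pm u_j)$. Let $H$ consist of the $\lfloor nQ^{-3}\rfloor$ indices with the largest $a_i=\sum_{j,\pm}D_i(z_j^\pm,y)$. Draw a model $G$ with anchor $y$ and set $H$.
>    - **Guess.** Draw $\lceil Q^2\rceil$ independent uniform points $g\in N$. For each, let $v$ maximize $\langle g,\cdot\rangle$ over $Z\cap B(z,2\delta)$. Obtain a candidate $c$ by minimizing $G$ to accuracy $\delta^2/n$ over $\{x\in B(y,2\delta):\|x-v\|_N\le Q^2\eta\delta\}$. Take $c=y$ if this set is empty.
>    - **Select.** Make a pass at a centerpoint $x$ of the remaining candidates. If $\mathrm{Estimate}(x)\le\delta^2/Q^2$, set $y\leftarrow x$ and go to the next $\delta$. Otherwise delete every candidate with $\langle\nabla F(x),c-x\rangle\ge0$, and repeat. If none remain, set $y\leftarrow\mathrm{SlowStep}(y,\delta)$.
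> 3. Undo the scaling, and return whichever of $y$ and the input has the smaller value of $F$.

Auerbach bases and centerpoints are recalled in Appendix A. A stage that exceeds the budget in Theorem 1, or reaches an undefined instruction, returns its input.

**Theorem 1 (Complexity of one stage).** *There is $n_0(d)$ such that, if $n\ge n_0(d)$ and $s\le(\ln n)/(10^4d)$, then Algorithm 1 makes $O_d(ns)$ queries and its output $y'$ satisfies*
$$\mathbb E\Delta(y')\le n^{-1/(200d)}\Delta(y).$$

**Corollary 2.** *For all $d$ and all $\epsilon\in(0,1)$,*
$$K_d(\epsilon)=O_d\Big(\frac n{S(n,\kappa)}\ln\frac{n\kappa}\epsilon\Big).$$

Both results are proved in Appendix A.

### 2.1 Optimality

The next theorem places no restriction on how an algorithm chooses its indices or its points.

**Theorem 2 (Lower complexity bound).** *For $d\ge2$ and $\epsilon\le n^{-C_0}$,*
$$K_d(\epsilon)=\Omega\Big(\frac n{S(n,\kappa)}\ln\frac1\epsilon\Big).$$

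The proof is in Appendices B and C. It borrows three devices: nesting hard instances at decreasing scales (Nemirovski and Yudin 1983), smoothing by infimal convolution (Guzmán and Nemirovski 2015), and giving each link of a chain to a random component (Arjevani and Shamir 2017). The new ingredient is a way to hide a long chain in the plane.

### 2.2 Logarithmic dimension

The same framework shows that a modest dimension removes the extra speedup.

**Proposition 3.** *For $d\ge1$, $\kappa\le n$ and $\epsilon\le n^{-C_0}$,*
$$K_d(\epsilon)=\Omega\Big(\frac{n\ln(1/\epsilon)}{1+\ln(n/\kappa)+(\ln n)/d}\Big).$$

Hence (1.2) is optimal once $d\ge\ln n$, however small $\epsilon$ is. The proof is in Appendix C.

## 3 Why does a square root appear?

This section is informal, and the proofs do not rely on it. Take $\kappa\approx n$, so that a single $h_i$ can have as much curvature as the term $\frac12\|x\|^2$. One component can then shift the minimizer by a constant fraction of the current uncertainty, and finding that component costs about a pass. If an adversary could repeat this at every scale, there would be no speedup.

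Convexity obstructs the repetition. A convex term that pushes at $x^*$ is visible throughout a half-space, so a few distant queries expose it early. To hide it, the adversary builds a *wall*: every component grows steeply outside a convex set $Z$. The hidden term is then visible only from one cap of $Z$.

Different continuations of the instance need disjoint caps, and hence different normals. In a fixed dimension, $t$ binary choices leave a range of normals of angle $e^{-\Theta(t)}$. A push so nearly normal to the wall does little to move the minimizer along the wall. The $t$-th hidden term therefore gives away about $t$ digits of accuracy, and $T$ terms give away about $T^2$ digits.

The adversary can recover the full range of normals by starting a new wall. That wall must be concealed in each component's share $1/n$ of the strong convexity, which costs about $\ln n$ digits. So the adversary forces
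$$\frac T{T^2+\ln n}$$
passes per digit, and the best choice is $T=\sqrt{\ln n}$.

Algorithm 1 exploits the same shortage of normals. A random approximate normal locates $x^*$ in the directions where the model is unreliable, unless the set of approximate normals is about to lose most of its volume. That volume can shrink by a factor of only $e^{O_d(s)}$ during a stage.

## 4 Dimension One

On the line a wall has only two normals, and the dependence on $\kappa$ almost disappears.

**Theorem 3.** *For all $\epsilon\in(0,1)$, $K_1(\epsilon)=O(n\ln(n\kappa/\epsilon)/\ln n)$. For $\epsilon\le n^{-C_0}$, $K_1(\epsilon)=\Omega(n\ln(1/\epsilon)/\ln n)$.*

The proof is in Appendix D. Together with (1.2) and the results of Section 2, this establishes (1.3).

## A Upper Complexity Bound in Fixed Dimension

We use the following classical facts.

- **(F1)** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum 1960). This gives the following guarantee for the center-of-gravity method. Let $A\subset P$ be convex bodies, let $g$ be convex, and let $\gamma\in(0,1)$. Started from $P$, the method finds $x\in P$ with $g(x)\le\min_Ag+\gamma(\max_Ag-\min_Ag)$ in $O(1+\ln(\operatorname{vol}P/\operatorname{vol}A)+d\ln(1/\gamma))$ evaluations. When $A=P$ has empty interior, we work in its affine hull.
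- **(F2)** Every finite multiset in $\mathbb R^d$ has a *centerpoint*: each closed half-space containing that point contains at least a fraction $1/(d+1)$ of the multiset.
- **(F3)** If a convex body $N$ has centroid $b$ and $\ell$ is linear, then $\max_N\ell-\min_N\ell\le(d+1)(\max_N\ell-\ell(b))$.
- **(F4)** Every norm on $\mathbb R^d$ has an *Auerbach basis*: a basis of unit vectors in which no coordinate of a vector exceeds its norm in absolute value.
- **(F5)** Every convex body contains a simplex with at least $d^{-d}$ of its volume.

Assume the hypotheses of Theorem 1. Since $Q\ge e^{\sqrt{\ln n}}$, we may choose $n_0(d)$ so that every factor $O_d(\ln n)$ below is at most $Q^{0.1}$. "With high probability" (w.h.p.) means with probability at least $1-n^{-2}$, conditionally on the past.

Strong convexity and smoothness give
$$\|y-x^*\|^2\le2\Delta(y),\qquad\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le2Q\,D_F(y,x).\tag{A.1}$$

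### A.1 The model

The model $G$ is 1-strongly convex and $n^2$-smooth. It satisfies $D_G\le Q^3D_F$ and $G-F=\sum_i(w_i-1)D_i(\cdot,y)$. Hence
$$\xi:=\nabla G(x^*)=\sum_i(w_i-1)e_i,\qquad e_i:=\nabla h_i(x^*)-\nabla h_i(y).$$
W.h.p. at most $3nQ^{-3}$ weights are nonzero. Then $O_d(Q^2\ln n)$ evaluations of $G$ cost at most $n$ queries in total.

For real numbers $c_i$ fixed before the weights are drawn, Hoeffding's inequality gives
$$\Big|\sum_i(w_i-1)c_i\Big|\le Q^{3.1}\Big(\sum_{i\notin H}c_i^2\Big)^{1/2}\tag{A.2}$$
except with probability $2\exp(-2Q^{0.2})$.

**Lemma 4.** *Suppose $\Delta(y)\le\delta^2$. W.h.p. the following hold.*

*(a) $\|\xi\|\le Q^4\delta$ and $G(x^*)\le G(y)+2Q^4\delta^2$.*

*(b) $\Delta(x)\le Q^5D_G(x,x^*)+\delta^2/n$ for all $x\in B(y,2\delta)$.*

*(c) The set $A=\{x\in B(y,2\delta):G(x)\le G(y)+Q^5\delta^2\}$ contains $B(x^*,\delta/n)$, and $\Delta\le Q^{11}\delta^2$ on $A$.*

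*Proof.* (a) By (A.1), $\sum_i\|e_i\|^2\le2Q\delta^2$. Apply (A.2) to each coordinate of $\xi$. Then use $G(x^*)\le G(y)+\langle\xi,x^*-y\rangle$.

(b) Fix $x\ne x^*$, and put $q=\frac12\|x-x^*\|^2$ and $X=\sum_iw_iD_i(x,x^*)$. Then $\Delta(x)=q+\mathbb EX$ and $D_G(x,x^*)=q+X$. The terms of $X$ are independent and lie in $[0,Q^4q]$.

If $\mathbb EX\le(Q^5-1)q$, then $\Delta(x)\le Q^5D_G(x,x^*)$ directly. Otherwise Chernoff's bound gives $X\ge\mathbb EX/2$ except with probability $e^{-Q/9}$, and the same inequality follows.

Take a union bound over a $\delta n^{-5}$-net of $B(y,2\delta)$ with at most $(5n^5)^d$ points. Both $\Delta$ and $D_G(\cdot,x^*)$ are $4n^2\delta$-Lipschitz on this ball. Passing from the net to the ball therefore loses at most $4(1+Q^5)n^{-3}\delta^2\le\delta^2/n$.

(c) The inclusion follows from (a) and the smoothness of $G$. For $x\in A$,
$$D_G(x,x^*)=G(x)-G(y)+D_G(y,x^*)-\langle\xi,x-y\rangle\le(Q^5+Q^3+2Q^4)\delta^2.$$
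Now apply (b). ∎

So far we have used only that $\max\{e^{\sqrt{\ln n}},\kappa/n\}\le Q\le n^{1/100}$.

### A.2 The subroutines

Each subroutine draws a fresh model anchored at $y$, with $H=\emptyset$.

**Estimate.** If $\nabla F(y)=0$, return $0$. Otherwise let $\Gamma=G(y)-\min G$. We claim that w.h.p.
$$\tfrac12Q^{-8}\Delta(y)\le\Gamma\le Q^8\Delta(y).$$
The upper bound follows from Lemma 4(a) with $\delta^2=\Delta(y)$, because
$$\Gamma\le D_G(y,x^*)+\langle\xi,y-x^*\rangle+\tfrac12\|\xi\|^2.$$

For the lower bound, put $t=Q^{-8}$, $x=y+t(x^*-y)$ and $\sigma=F(y)-F(x)$. Convexity gives $\sigma\ge t\Delta(y)$, so $\|x-y\|^2\le2t\sigma$. It also gives $\langle\nabla F(x),y-x\rangle\ge0$, so $D_F(y,x)\le\sigma$. By (A.1),
$$\sum_iD_i(x,y)^2\le\|x-y\|^2\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le4Q^{-7}\sigma^2.$$
Then (A.2) gives $G(x)-F(x)\le2Q^{-0.4}\sigma\le\sigma/2$. Since $G(y)=F(y)$, we obtain $\Gamma\ge\sigma/2$, proving the claim.

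The minimizer of $G$ lies in $B(y,\|\nabla F(y)\|)$, and $\Gamma\ge\|\nabla F(y)\|^2/(2n^2)$. By (F1), $O_d(\ln n)$ evaluations of $G$ therefore yield $\hat\Gamma\in[\Gamma/2,\Gamma]$. Return $4Q^8\hat\Gamma$.

**SafeSet.** Use the model and Lemma 4 with $\delta=1$ and with $Q_0=n^{1/100}$ in place of $Q$. A grid cuts $B(y,2)$ into $O_d(\rho^{-d})=O_d(Q_0)$ convex cells of diameter at most $\rho$. Minimize $G$ to accuracy $1$ on each cell, which takes $O_d(Q_0\ln n)$ evaluations in total.

Let $Z$ be the convex hull of those resulting points that lie in $A$. By Lemma 4(a), the point from a cell containing $x^*$ is among them. By Lemma 4(c), $\Delta\le Q_0^{11}\le n^{1/4}$ on $Z$.

**SlowStep.** Let $A$ be as in Lemma 4(c). We first find a convex body $P\supset A$ of comparable volume, using only $G$.

Start with $P=B(y,2\delta)$. Let $b$ be the centroid of $P$, and let $\Sigma\subset P$ be a simplex given by (F5). If all vertices of $(b+\Sigma)/2$ lie in $A$, stop. In that case $\operatorname{vol}A\ge(2d)^{-d}\operatorname{vol}P$.

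Otherwise some vertex $x=(b+v)/2$ is outside $A$. Intersect $P$ with $\{\langle\nabla G(x),\cdot-x\rangle\le0\}$, which contains $A$, and repeat. Since $x$ is the centroid of $(P+v)/2\subset P$, this removes at least a fraction $2^{-d}/e$ of the volume. As $A\supset B(x^*,\delta/n)$, there are $O_d(\ln n)$ rounds.

Now apply (F1) to $F$, with these $A\subset P$ and $\gamma=Q^{-13}$. In $O_d(s)$ passes it finds $y'$ with $\Delta(y')\le Q^{-2}\delta^2$.

### A.3 One iteration

Let $z^*=\pi_Z(x^*)$ and $V(a)=\operatorname{vol}N(z^*,a)$. These are fixed throughout the loop.

**Lemma 5.** *Suppose $Z$ has the properties promised by SafeSet, $\Delta(y)\le\delta^2$, and $\eta\delta\ge\rho$. W.h.p. the iteration at scale $\delta$ ends with $\Delta(y)\le\delta^2/Q^2$, and the number of queries it makes is*
$$O_d\Big(n\Big(1+\ln\frac{V(\delta)}{V(\eta\delta)}\Big)\Big).$$

*Proof.* We have $\|y-z^*\|\le\sqrt2\delta+\rho\le2\delta$. Hence $\|z-y\|\le2\delta$ and $\|z-z^*\|\le2\delta$. It follows that
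$$N':=N(z^*,\eta\delta)\subset N\subset N(z^*,5\delta)\subset5N(z^*,\delta).$$
Put $\lambda=\operatorname{vol}N/\operatorname{vol}N'\le5^dV(\delta)/V(\eta\delta)$. It suffices to bound the cost by $O_d(n(1+\ln\lambda))$.

*Step 1: if $\|u\|_N\le\delta$, then $\operatorname{dist}(z+u,Z)\le\delta$.*

Suppose this distance is $a>0$. Let $g$ be the unit vector from $\pi_Z(z+u)$ toward $z+u$, and let $b=\max_{x\in Z}\langle g,x-z\rangle\ge0$. Then $\langle g,u\rangle=a+b$. If $b>3\delta$, then $3\delta g/b\in N$, which gives the contradiction $\|u\|_N\ge3\delta$. So $b\le3\delta$ and $g\in N$. Therefore $a\le\|u\|_N\le\delta$.

*Step 2: w.h.p.,*
$$|\langle\xi,u\rangle|\le Q^6\delta\|u\|_N\quad\text{for all }u.\tag{A.3}$$

By Step 1, $z_j^\pm$ is within $3\delta$ of $y\pm u_j$, and within $5\delta$ of $x^*\pm u_j$. In $D_F(z_j^+,y)+D_F(z_j^-,y)$ the terms $\pm\langle\nabla F(y),u_j\rangle$ cancel. Thus
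$$\sum_ia_i\le\sum_{j,\pm}D_F(z_j^\pm,y)\le d\big(2n^{1/4}+6\delta\|\nabla F(y)\|\big)=O_d(\sqrt{nQ}\,\delta^2).$$
Here we used $\|\nabla F(y)\|\le\sqrt{2\kappa}\,\delta$ and $\delta\ge\rho\ge n^{-1/100}$. By the choice of $H$,
$$\sum_{i\notin H}a_i^2\le\frac{Q^3}n\Big(\sum_ia_i\Big)^2=O_d(Q^4\delta^4).$$

The function $D_i(\cdot,y)$ is convex and nonnegative, with gradient $e_i$ at $x^*$. Hence $\langle e_i,z_j^\pm-x^*\rangle\le a_i$, and so
$$|\langle e_i,u_j\rangle|\le a_i+5\delta\|e_i\|.$$
With (A.1), this gives $\sum_{i\notin H}\langle e_i,u_j\rangle^2=O_d(Q^4\delta^4)$. By (A.2), $|\langle\xi,u_j\rangle|=O_d(Q^{5.1}\delta^2)$ for each $j$. Expanding $u$ in the Auerbach basis proves (A.3).

*Step 3: good guesses give good candidates.*

Assume $\lambda\le Q$. Let $\bar g$ be the centroid of $N'$, and call a guess $g$ *good* if $g\in(\bar g+N')/2$. Each guess is good with probability $2^{-d}/\lambda$. By Chernoff's bound, w.h.p. at least a fraction $2^{-d-1}/\lambda$ of the guesses are good.

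Take a good $g$ with its point $v$, and let $\ell(\cdot)=\langle\cdot,v-z^*\rangle$. Since $v\in Z$ and $\|v-z^*\|\le4\delta$, we have $M:=\max_{N'}\ell\le5\eta\delta$. Since $z^*$ was feasible in the choice of $v$,
$$0\le\ell(g)\le(\ell(\bar g)+M)/2.$$
Thus $\ell(\bar g)\ge-M$. By (F3), the range of $\ell$ on $N'$ has length at most $10(d+1)\eta\delta$.

In any direction, the width $W$ of $N$ is at most $d\lambda$ times the width $W'$ of $N'$. Indeed, let $\sigma$ be the largest $(d-1)$-volume of a section of $N$ orthogonal to that direction. The two cones over this section give $\operatorname{vol}N\ge\sigma W/d$, while $\operatorname{vol}N'\le\sigma W'$.

Since $0\in N\subset2B$, we conclude that
$$\|v-x^*\|_N\le10d(d+1)\lambda\eta\delta+2\rho\le Q^2\eta\delta.$$
So $x^*$ is feasible for the problem defining the candidate $c$. Hence $G(c)\le G(x^*)+\delta^2/n$ and $\|c-x^*\|_N\le2Q^2\eta\delta$. By (A.3),
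$$D_G(c,x^*)\le\delta^2/n+2Q^8\eta\delta^2.$$
Lemma 4(b) now gives $\Delta(c)\le Q^{14}\eta\delta^2=Q^{-19}\delta^2$.

*Step 4: selection.*

Any accepted point has the required accuracy, as does the output of SlowStep. Each unsuccessful round costs $O(n)$ queries and deletes at least a fraction $1/(d+1)$ of the remaining candidates.

Suppose $\lambda\le Q$. If a good candidate $c$ satisfies $\langle\nabla F(x),c-x\rangle\ge0$, then $\Delta(x)\le\Delta(c)\le Q^{-19}\delta^2$, and $x$ is accepted. So good candidates are never deleted, and a point is accepted within $O_d(1+\ln\lambda)$ rounds.

Suppose $\lambda>Q$. There are at most $O_d(\ln Q)$ rounds, followed by at most one slow step. The cost is $O_d(n\ln Q)\le O_d(n\ln\lambda)$.

In both cases, probing costs $2d+1$ passes. Guessing costs $O_d(Q^2\ln n)$ evaluations of $G$, which is at most $n$ queries. ∎

### A.4 Completing the proofs

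*Proof of Theorem 1.* A stage relies on $O_d(\ln^2n)$ high-probability events, so all of them hold with probability at least $1-1/n$. Assume that they do.

The choice of $m$ ensures $\eta\delta\ge\rho$ in every iteration, so Lemma 5 applies inductively. Since $\eta^d\le V(a)/\operatorname{vol}B\le2^d$, the costs telescope:
$$\sum_{k=0}^{m-1}\Big(1+\ln\frac{V(Q^{-k})}{V(Q^{-k-33})}\Big)\le m+33d\ln\frac2\eta=O_d\Big(\frac{\ln n}s+s\Big)=O_d(s).$$

We have $Q^{-m}\le Q^{34}\rho$ and $Q^{100}\le1/\rho$. So the stage multiplies $\Delta$ by at most $Q^{17-2m}\le Q^{85}\rho^2\le\rho$. If an event fails, $\Delta$ still does not increase. The expected factor is therefore at most $\rho+1/n\le\sqrt\rho$. ∎

*Proof of Corollary 2.* Under the hypotheses of Theorem 1, repeated stages use $O_d(ns\ln(n/\epsilon)/\ln n)$ queries. For $\kappa\ge n$ this is the claim, since then $\ln\kappa\le2\ln n$. For $\kappa\le n$, take the better of this bound and (1.2).

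If those hypotheses fail, then $S(n,\kappa)=O_d(1)$. In that case apply (F1) to $F$ on $B(0,\|\nabla F(0)\|)$, where $\Delta\le4\kappa^2\Delta(0)$. This takes $O_d(n\ln(\kappa/\epsilon))$ queries. ∎

## B A Framework for Lower Complexity Bounds

Notation in Appendices B and C is independent of Appendix A. For a word $w\in\{\pm1\}^t$, let $|w|=t$, let $w|k$ be its prefix of length $k$, and let $w^-=w|(t-1)$. Words of length $T$ are called *leaves* and are denoted by $\omega$. Put $r=\kappa/(8n)$.

**Definition 6.** A *gadget* of depth $T$ and radius $\varrho$ consists of affine functions $\alpha_w$ on $\mathbb R^d$, for $1\le|w|\le T$, and numbers $\beta_1,\dots,\beta_T\in(0,1]$. Write $g_w=\nabla\alpha_w$ and $p_\omega=-\sum_{t=1}^Tg_{\omega|t}$, and let $B_\omega$ be the open ball of radius $\varrho$ about $p_\omega$. We require the following.

- **(G1)** The balls $B_\omega$ are pairwise disjoint and lie in the unit ball.
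- **(G2)** Let $|w|=t$. If $w^-$ is a prefix of $\omega$, then $\beta_t/2\le\alpha_w\le3\beta_t/2$ on $B_\omega$. Otherwise $\alpha_w\le-2\beta_t$ on $B_\omega$.
- **(G3)** $\|g_w\|^2\le\min\{1,r\beta_{|w|}/2\}$. If $T\ge2$, then also $\langle g_w,g_{w'}\rangle\ge0$ for all $w,w'$.

A gadget remains a gadget when unused coordinates are added.

**Proposition 7.** *Suppose $\kappa\le n^2$ and $\mathbb R^d$ contains a gadget with $T-1\le n/2$ and $\ln(1/\varrho)\le C\ln n$. Then*
$$K_d(\epsilon)=\Omega\Big(\frac{nT}{\ln n}\ln\frac1\epsilon\Big)\qquad\text{for }\epsilon\le n^{-C'},$$
*where $C'$ and the implied constant depend only on $C$.*

*Proof. Step 1: the wall and the hidden terms.* Let
$$Z=\{x:\ \alpha_w(x)+\alpha_{w'}(x)\le0\ \text{ whenever }|w|=|w'|\text{ and }w^-\ne w'^-\}.$$
For $T=1$ this is all of $\mathbb R^d$. By (G2), $Z$ contains every $B_\omega$. By (G3), $Z-g_w/r\subset Z$ for every $w$.

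Let $\psi(x)=\max_{\|g\|\le1}\{\langle g,x\rangle-\|g\|^2/(2r)\}$ be the Huber function. With $\alpha_\emptyset=0$, define
$$\phi_w(x)=\min_{z\in Z}\{\alpha_w(z)_++\psi(x-z)\}.$$
As infimal convolutions with $\psi$, these functions are convex, $r$-smooth and 1-Lipschitz. Since $\phi_w(p_\omega)\le3/2$, they satisfy $0\le\phi_\emptyset(x)\le\phi_w(x)\le\|x\|+3$. They have three further properties.

(i) $\phi_\emptyset=0$ on every $B_\omega$.

(ii) If $w\neq\emptyset$ is a prefix of $\omega$, then $\phi_w=\alpha_w-\|g_w\|^2/(2r)$ on $B_\omega$. The inequality "$\ge$" follows from $\psi(x-z)\ge\langle g_w,x-z\rangle-\|g_w\|^2/(2r)$. Equality is attained at $z=x-g_w/r$, which lies in $Z$ and has $\alpha_w(z)\ge0$.

(iii) For $|v|<T$, let $U_v$ be the set of $x$ such that $\alpha_w(\pi_Zx)>0$ for some $w$ with $w^-=v$. By the definition of $Z$, these sets are disjoint for distinct words $v$ of equal length. Outside $U_{w^-}$, the functions $\phi_w$ and $\phi_\emptyset$ have the same value and gradient. Indeed, $\phi_\emptyset(x)=\psi(x-\pi_Zx)$, so taking $z=\pi_Zx$ shows that the values agree. The gradients agree because $\phi_w-\phi_\emptyset\ge0$.

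Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and compactly supported in the open unit ball. Put $\Phi_w(x)=\chi(x/R)\phi_w(x)$. Almost everywhere, $\nabla^2\Phi_w=\chi(\cdot/R)\nabla^2\phi_w+O(1/R)$ in operator norm. Take $R=C_1n$, with $C_1\ge2$ a large absolute constant. Then the eigenvalues of $\nabla^2\Phi_w$ lie in $[-\frac1{20n},\,r+\frac1{20n}]$.

*Step 2: nesting.* Fix $m\ge1$, and put $\sigma=\varrho/R$ and $J=mT$. A *node* $\mathbf v$ is a sequence of $|\mathbf v|\le m$ leaves. Define local coordinates recursively by $x_{()}=x$ and $x_{\mathbf v\omega}=(x_{\mathbf v}-p_\omega)/\sigma$. Let $\mathbf B_{\mathbf v}=\{x:\|x_{\mathbf v}\|<R\}$. Then $\mathbf B_{\mathbf v\omega}=\{x:x_{\mathbf v}\in B_\omega\}$. So these balls are nested along paths, and disjoint for distinct nodes of equal length.

Choose independent uniform leaves $\omega^1,\dots,\omega^m$, which form the *secret path*. Level $\tau=kT+t$, where $1\le t\le T$, has the sign $\omega^{k+1}_t$ and an *owner* $j_\tau\in\{1,\dots,n\}$. Within each block of $T$ levels, draw the owners uniformly without replacement, independently of the signs and of other blocks.

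Set $w(i,\mathbf v)=\omega^{k+1}|t$ if $\mathbf v=(\omega^1,\dots,\omega^k)$ and $i=j_{kT+t}$. Otherwise set $w(i,\mathbf v)=\emptyset$. Define
$$f_i(x)=\tfrac12\|x\|^2+n\sum_{|\mathbf v|<m}\sigma^{2|\mathbf v|}\,\Phi_{w(i,\mathbf v)}(x_{\mathbf v}).$$

Near a point $x$, only the nodes whose balls contain $x$ contribute, and they form a chain. By (i) and (ii), all their terms are locally affine with at most two exceptions: the last node of the chain, and its last node on the secret path. So almost everywhere the eigenvalues of $\nabla^2f_i$ lie in
$$[0.9,\ 1.1+2nr]\subset[0.9,\ 0.9\kappa].$$
Since $\nabla f_i$ is Lipschitz, the instance satisfies Assumption 1 after multiplication by $\mu/0.9$.

Let $x^*=\sum_{k<m}\sigma^kp_{\omega^{k+1}}$, the center of $\mathbf B_{(\omega^1,\dots,\omega^m)}$. By (i) and (ii),
$$\nabla F(x^*)=x^*+\sum_{k<m}\sigma^k\sum_{t=1}^Tg_{\omega^{k+1}|t}=0.$$
So $x^*$ is the minimizer. It lies in the unit ball, and hence $\Delta(0)\le\kappa$.

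*Step 3: counting.* Let $f_i^{(\tau)}$ be $f_i$ with the terms belonging to levels above $\tau$ replaced by $\Phi_\emptyset$. It is determined by the signs and owners of levels at most $\tau$, which we call the first $\tau$ *secrets*.

Say that a query $(i,x)$ *hits* level $kT+t$ if, with $\mathbf v=(\omega^1,\dots,\omega^k)$,
$$i=j_{kT+t},\qquad x\in\mathbf B_{\mathbf v},\qquad x_{\mathbf v}\in U_{\omega^{k+1}|(t-1)}.$$
By (iii), a query that hits no level above $\tau$ gets the same answer from $f_i$ and from $f_i^{(\tau)}$.

For fixed $x$, at most one choice of the first $\tau'-1$ signs allows a hit at level $\tau'$. Also, given all signs and all earlier owners, $j_{\tau'}$ is uniform on at least $n/2$ indices. Hence, given the first $\tau$ secrets, a fixed query hits a level $\tau'>\tau$ with probability at most
$$(4/n)\,2^{-(\tau'-\tau)}.\tag{B.1}$$
This event is determined by the first $\tau'$ secrets.

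Fix a deterministic algorithm making $M$ queries. It *succeeds* if its output lies in $\mathbf B_{(\omega^1,\dots,\omega^m)}$. The *pattern* of a run lists the times $k_1<\dots<k_h$ at which the highest level hit so far increases, together with the new records $\tau_1<\dots<\tau_h$. Put $\tau_0=0$.

For a prescribed pattern, simulate the algorithm as follows. Answer from $f^{(0)}$ initially, and switch to $f^{(\tau_a)}$ at query $k_a$. Whenever the true run has this pattern, it coincides with the simulation. In the simulation, query $k_a$ depends only on the first $\tau_{a-1}$ secrets, and the output depends only on the first $\tau_h$ secrets.

A fixed output succeeds for at most one choice of the signs. By (B.1) and successive conditioning,
$$\mathbb P(\text{this pattern and success})\le2^{-(J-\tau_h)}\prod_{a=1}^h\frac4n\,2^{-(\tau_a-\tau_{a-1})}=(4/n)^h2^{-J}.$$
If $M\le nJ/400$, summing over patterns gives
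$$\mathbb P(\text{success})\le2^{-J}\sum_h\binom Mh\binom Jh\Big(\frac4n\Big)^h\le2^{-J}e^{4\sqrt{MJ/n}}\le\Big(\frac{e^{1/5}}2\Big)^J<\frac23.$$
Here we used $\sum_hz^{2h}/(h!)^2\le e^{2z}$.

On failure, $\Delta(\hat x)\ge0.45R^2\sigma^{2m}$. Therefore $\mathbb E\Delta(\hat x)>\sigma^{2m}$. Averaging over internal randomness extends this to randomized algorithms. We conclude that $K_d(\epsilon)>nmT/400$ whenever $\epsilon\le\sigma^{2m}/\kappa$.

Finally, $\ln(1/\sigma)\le C_2\ln n$ for some $C_2\ge1$ depending only on $C$. For $\epsilon\le n^{-4C_2}$, take $m=\lfloor\ln(1/\epsilon)/(4C_2\ln n)\rfloor\ge1$. Then $\sigma^{2m}\ge\sqrt\epsilon$ and $1/\kappa\ge\sqrt\epsilon$, which completes the proof. ∎

## C Lower Complexity Bounds: The Two Gadgets

### C.1 The planar gadget

*Proof of Theorem 2.* Let $\theta=1/100$ and $\ell_0=1$. Define
$$\ell_t=\min\{\theta^2,r\theta^{2t}\}\,\ell_{t-1},\qquad a_t=\frac{\ell_t}{\theta^t},\qquad A_t=\sum_{k=t+1}^Ta_k,\qquad b_t=\frac{\theta^{t-1}\ell_{t-1}}4.$$
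Then $a_t\le\theta^t$ and $A_t\le a_t/99$. To a word $w$ attach a slope, a normal and a point:
$$s_w=\sum_{k\le|w|}w_k\theta^k,\qquad\nu_w=(-s_w,1),\qquad q_w=(0,A_0)+\sum_{k\le|w|}w_k\ell_k\,(1,s_{w|(k-1)}).$$
Put $P_w=q_w-A_{|w|}\nu_w$. For $|w|=t$ and $v=w^-$, define
$$g_w=P_v-P_w,\qquad\beta_t=a_tb_t,\qquad\alpha_w(x)=\beta_t+\langle g_w,x-q_v\rangle.$$
Take $\varrho=\theta^T\ell_T$. Since $P_\emptyset=0$ and $A_T=0$, we have $p_\omega=q_\omega$.

*(G1).* The points $q_\omega$ have norm below $1/2$. Their first coordinates differ pairwise by at least $\ell_T>2\varrho$.

*(G3).* We have
$$-g_w=a_t\nu_v+(q_w-q_v)-A_t(\nu_w-\nu_v)=a_t(\nu_v+\zeta_w),\qquad\|\zeta_w\|\le2\theta^t.$$
So each $-g_w/a_t$ is within $0.04$ of $(0,1)$. All inner products are therefore positive, and $\|g_w\|\le2a_t\le1$. Also $a_t\le r\theta^t\ell_{t-1}=rb_t/25$, so $\|g_w\|^2\le4a_t^2\le r\beta_t/2$.

*(G2).* Write $\alpha_w(q_\omega)=a_t(b_t-E)$, where $E=\langle\nu_v+\zeta_w,\,q_\omega-q_v\rangle$. Note that $\langle\nu_v,(1,s)\rangle=s-s_v$.

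Suppose $v$ is a prefix of $\omega$. Then $q_\omega-q_v$ consists of the terms with index $k\ge t$, whose slopes are within $2\theta^t$ of $s_v$. Hence $|E|\le5\theta^t\ell_t\le b_t/4$.

Otherwise let $k\le t-1$ be the first position at which $v$ and $\omega$ differ. The terms with index $k$ contribute to $\langle\nu_v,q_\omega-q_v\rangle$ the amount
$$(\omega_k-v_k)\,\ell_k\,(s_{v|(k-1)}-s_v)=2v_k\ell_k\sum_{j=k}^{t-1}v_j\theta^j\ge1.9\,\theta^k\ell_k.$$
The later terms have slopes within $3\theta^k$ of $s_v$, and contribute at most $7\theta^{k+2}\ell_k$ in absolute value. Since $\|q_\omega-q_v\|\le3\ell_k$, the vector $\zeta_w$ contributes at most $6\theta^{k+1}\ell_k$. So $E\ge\theta^k\ell_k\ge4b_t$.

On $B_\omega$, the function $\alpha_w$ differs from $\alpha_w(q_\omega)$ by at most $2a_t\varrho\le\beta_t/4$. This proves (G2).

*Choice of depth.* From the definition of $\ell_t$,
$$\ln(1/\varrho)\le\sum_{t=1}^T\big(15+(10t-\ln r)_+\big).$$

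If $\kappa\le n$, take $T=\lceil(\ln n)/S\rceil$. The sum is $O(T^2+T\ln(n/\kappa))=O(\ln n)$.

If $n<\kappa\le n^2$, take $T=\lfloor\frac1{10}\ln(\kappa/n)\rfloor+\lceil\sqrt{\ln n}\rceil$. The first $\lfloor\frac1{10}\ln(\kappa/n)\rfloor$ summands are $O(1)$, and the remaining ones are $O(\sqrt{\ln n})$. The sum is again $O(\ln n)$.

In both cases $T=\Omega((\ln n)/S)$ and $T-1\le\sqrt{\ln n}+\frac1{10}\ln n\le n/2$. Proposition 7 gives the theorem for $\kappa\le n^2$.

For $\kappa>n^2$, use the instance with condition number $n^2$. This suffices because $S=\Theta(1)$ for all $\kappa\ge n^2$. ∎

### C.2 The box gadget

*Proof of Proposition 3.* Here $r\le1$. Use coordinates $x_0,x_1,\dots,x_T$, and set
$$\ell_t=(r/100)^t,\qquad\beta_t=\frac{16\ell_t^2}r,\qquad c_k=\ell_k+\frac2{\ell_k}\sum_{t=k+1}^T\beta_t\le1.01\,\ell_k,\qquad\bar x_0=-2\sum_{t=1}^T\ell_t.$$
For $|w|=t$, define
$$\alpha_w(x)=\beta_t\Big(1+2\sum_{k=1}^{t-1}\Big(\frac{w_kx_k}{\ell_k}-1\Big)\Big)-c_tw_tx_t+2\ell_t(x_0-\bar x_0).$$
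Take $\varrho=\ell_T$. Summing gradients gives $p_\omega=(\bar x_0,\omega_1\ell_1,\dots,\omega_T\ell_T)$, and (G1) follows.

Coordinate $0$ of $g_w$ equals $2\ell_t$. The remaining coordinates have norm at most $c_t+2\beta_t\sum_{k=1}^{t-1}\ell_k^{-1}\le1.5\,\ell_t$. So all inner products are nonnegative, and $\|g_w\|^2\le8\ell_t^2=r\beta_t/2$. This is (G3).

At $p_\omega$, the first term of $\alpha_w$ equals $\beta_t$ if $w^-$ is a prefix of $\omega$, and is at most $-3\beta_t$ otherwise. The second term has absolute value $c_t\ell_t\le\beta_t/4$, and the third vanishes. Since $\|g_w\|\varrho\le\beta_t/4$, (G2) follows.

When $T=1$, no condition on inner products is needed. We may then delete the coordinate $x_0$ and obtain a gadget in $\mathbb R$.

Now take
$$T=\min\Big\{\max\{d-1,1\},\ \Big\lceil\frac{\ln n}{1+\ln(n/\kappa)}\Big\rceil\Big\}.$$
Then $T-1\le\ln n\le n/2$ and $\ln(1/\varrho)=T\ln(800n/\kappa)=O(\ln n)$. Apply Proposition 7. ∎

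## D Analysis in Dimension One

*Proof of Theorem 3.* The lower bound is Proposition 3 with $d=1$ and condition number $2$.

For the upper bound, let $\mu=1$. Bisection suffices when $n$ is bounded, so assume that $n$ is large and that $F'(0)\neq0$. We maintain an interval $[a,b]\ni x^*$ with potential
$$\Psi=(b-a)\big(F'(b)-F'(a)\big)\ge\Delta(a).$$
The initial endpoints are $0$ and $-F'(0)$, for which $\Psi\le2\kappa^2\Delta(0)$.

In one round, make passes at $a$ and $b$. Define
$$u_i(x)=\frac{f_i'(x)-f_i'(a)}{f_i'(b)-f_i'(a)},\qquad u(x)=\frac{F'(x)-F'(a)}{F'(b)-F'(a)}.$$
These functions increase continuously from $0$ to $1$ on $[a,b]$. The number $u^*=u(x^*)$ is known, because $F'(x^*)=0$.

Sample $\lceil\sqrt n\rceil$ indices independently, with probabilities proportional to $f_i'(b)-f_i'(a)$. The average $\hat u$ of the sampled $u_i$ has mean $u$. Apply Hoeffding's inequality at the points where $u$ is a multiple of $1/n$, and use monotonicity between them. This gives $\sup|\hat u-u|\le\gamma:=n^{-1/8}$ with probability at least $1-1/n$.

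Divide $[a,b]$ into $n$ equal parts. Let $x^-$ be the last grid point with $\hat u<u^*-\gamma$, or $a$ if there is none. Let $x^+$ be the first grid point with $\hat u>u^*+\gamma$, or $b$ if there is none. Binary search finds both with $O(\sqrt n\ln n)$ queries.

Make passes at $x^-$, its right neighbor, $x^+$, and its left neighbor. These points cut $[a,b]$ into subintervals. Among those containing $x^*$, keep one with the least potential.

The potential never increases. When $\sup|\hat u-u|\le\gamma$, we have $x^*\in[x^-,x^+]$, and $|u-u^*|\le2\gamma$ at every grid point strictly between $x^-$ and $x^+$. So $x^*$ lies either in a subinterval of length $(b-a)/n$, or in one over which $u$ increases by at most $4\gamma$.

Thus a round costs $O(n)$ queries and multiplies $\Psi$ by at most $4\gamma+1/n\le n^{-1/9}$ in expectation. After $O(1+\ln(\kappa/\epsilon)/\ln n)$ rounds, output $a$. ∎
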